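# Quadratic Optimization over a Convex Cone: Only the Second-Order Cone Has an Exact Semidefinite Reformulation in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the proper cones $K\subseteq\mathbb R^n$, $n\ge4$, over which nonhomogeneous quadratic optimization has an exact semidefinite programming (SDP) reformulation whose constraints do not depend on the objective. They are precisely the second-order cones. No smoothness, symmetry or algebraic description of $K$ is assumed, and the reformulation may have any finite size. The bound $n\ge 4$ is sharp. The proof shows that an exact reformulation survives rescaling at boundary points and forces the Fubini–Pick cubic form of the boundary to vanish. One consequence is a converse to a theorem of Sturm and Zhang: for $n\ge4$, ellipsoids are the only convex bodies in $\mathbb R^n$ whose intersections with half-spaces all have exact SDP reformulations.

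**Keywords** Quadratic programming · Second-order cone · Cone of nonnegative quadratic functions · Semidefinite representation

**Mathematics Subject Classification** 90C20 · 90C22 · 14P10 · 52A20

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be a proper cone, that is, a closed, convex and pointed cone with interior points. We study the problem

$$\inf\ \{x^TQx+2c^Tx \mid x\in K\},\tag{QP-K}$$

where $Q$ is any symmetric matrix and $c\in\mathbb R^n$. A set is *semidefinite representable* (SDR) if it is a linear image of the solution set of a linear matrix inequality (LMI). We say that (QP-K) has an *exact SDP reformulation* if there is one SDR set $S$ such that, for all $Q$ and $c$, the value of (QP-K) equals

$$\inf\ \{Q\cdot X+2c^Tx\mid (x,X)\in S\}.$$

Sturm and Zhang [17] approached such problems through the cone $D_K$ of quadratic functions that are nonnegative on $K$. Burer [4] and Eichfelder and Povh [7] showed how to carry linear equality constraints into the resulting conic program. For a second-order cone, the dual of $D_K$ has an LMI description [17, 11]. Guo, Deng, Fang, Wang and Xing [10] used it to compute optimal values under linear equality constraints and, under sufficient conditions, optimal solutions when the feasible region is unbounded. They noted that the second-order cone belongs to the larger family of Bishop–Phelps cones, and they closed by proposing the study of more general cones.

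The closest negative results concern particular cones. Scheiderer [16] characterized SDR sets by sums of squares and found the first convex semialgebraic sets that are not SDR. Bodirsky, Kummer and Thom [3] proved that the copositive cone of order at least five is not SDR, which rules out $K=\mathbb R^n_+$ for $n\ge4$. Nishijima [12] extended their theorem to copositivity over symmetric cones of rank at least five. He also classified the symmetric cones whose completely positive cone has an LMI description without auxiliary variables [13]. The argument of [12] uses a section that is an orthant, and so does not apply to cones with a smooth or strictly convex base.

This paper settles the question for every proper cone of dimension $n\ge4$. **Problem (QP-K) has an exact SDP reformulation if and only if $K$ is a second-order cone** (Theorem 4.3). Thus, in these dimensions, the reformulation used in [10] extends to no other proper cone, however close to a second-order cone it may be. The result is unconditional. It concerns the existence of a reformulation and is not a statement about running time.

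The proof reduces to $n=4$, where a base of $K$ is a convex body in $\mathbb R^3$. We exclude the flat parts of its boundary by rescaling them to model cones. On the curved parts, one explicit polynomial shows that the boundary must agree with a quadric to third order at each point. A last rescaling shows that two different quadrics cannot be glued together.

Section 2 develops the tools. Sections 3 and 4 treat the flat and curved parts of the boundary, and the classification is proved in Sect. 4.3. Section 5 gives consequences for faces, recession cones, half-space cuts and products. Section 6 lists what remains open.

## 2 Notations and Preliminaries

We write $\mathcal S^k_+$ for the cone of positive semidefinite $k\times k$ matrices, $A\cdot B$ for the trace inner product and $|\cdot|$ for the Euclidean norm. A *convex body* is a compact convex set with interior points. A *second-order cone* is an image of $\mathcal L^n=\{x\in\mathbb R^n\mid x_1\ge|x_{2:n}|\}$ under an invertible linear map. These are the proper cones considered in [10].

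For a closed cone $C$, convex or not, $P(C)$ is the cone of quadratic forms that are nonnegative on $C$. For a nonempty closed convex set $F$, $D_F$ is the cone of polynomials of degree at most two that are nonnegative on $F$, and

$$\widehat F=\operatorname{cl}\{(\lambda,\lambda x)\mid \lambda\ge0,\ x\in F\}.$$

Homogenization identifies $D_F$ with $P(\widehat F)$. In particular, $D_K=P(\mathbb R_+\times K)$.

SDR sets are semialgebraic. They are closed under finite intersections, linear images, linear preimages and passage to the dual cone (see [16]). We use standard facts on semialgebraic selection and analytic stratification from [2].

Limits of closed sets are Painlevé–Kuratowski limits. Every sequence of closed sets with a common point has a convergent subsequence. If closed convex sets $F_j$ converge to $F\neq\emptyset$, then $\widehat F_j\to\widehat F$ [15, Chap. 4].

### 2.1 Properties of the Second-Order Cone

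The positive half of the classification is known. We include a short constructive proof. Put $J=\operatorname{diag}(1,-1,\dots,-1)$.

**Lemma 2.1** [17, 11] *The dual of $D_{\mathcal L^n}$ is*

$$D_{\mathcal L^n}^*=\left\{Z=\begin{bmatrix}\chi&x^T\\ x&X\end{bmatrix}\succeq0\ \middle|\ x\in\mathcal L^n,\ J\cdot X\ge0\right\}.$$

*Proof* The cone $D^*_{\mathcal L^n}$ is generated by the matrices $yy^T$ with $y\in\mathbb R_+\times\mathcal L^n$, and these satisfy the constraints. For the converse we use [17, Proposition 3]: every $Y\succeq0$ can be written as $\sum d_id_i^T$ with all $d_i^TJd_i\ge0$ if $J\cdot Y\ge0$, and with all $d_i^TJd_i\le0$ otherwise. If $\chi=0$, then $x=0$, and this decomposition of $X$ suffices.

Otherwise assume $\chi=1$ and decompose $Y=X-xx^T$. A vector with $d_i^TJd_i\ge0$ gives a generator $y=(0,\pm d_i)$. The remaining vectors, if there are any, satisfy $0<-\sum d_i^TJd_i\le x^TJx$. For each of them, the line $x+sd_i$ leaves $\mathcal L^n$ at parameters $s_i^-<0<s_i^+$, and

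$$\pi_i:=|s_i^-s_i^+|^{-1}=-d_i^TJd_i/x^TJx .$$

Split the mass $\pi_i$ between the points $x+s_i^\pm d_i$ so that their barycenter is $x$. Their second moment about $x$ is then $d_id_i^T$. Placing the remaining mass $1-\sum\pi_i\ge0$ at $x$ completes the decomposition of $Z$. □

The next fact is classical (see [5]).

**Lemma 2.2** *Let $B$ be a convex body with $0\in\operatorname{int}B$. If every two-dimensional subspace meets $B$ in an ellipse, then $B$ is an ellipsoid and $\widehat B$ is a second-order cone.*

*Proof* On each such subspace, the gauge of $B$ is a Euclidean norm plus a linear function. Hence the odd part of the gauge is linear. Its even part satisfies the parallelogram law and is therefore a Euclidean norm. The cone $\widehat B$ is the epigraph of the gauge. □

### 2.2 Positive Semidefinite Rank and Limits of Cones

The *psd rank* of a nonnegative matrix $M$ is the least $k$ for which $M_{ij}=B_i\cdot A_j$ with $B_i,A_j\in\mathcal S^k_+$ [9]. We need two facts from [8, Theorem 2.12 and Lemma 2.13].

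- **(R1)** The matrices of a given shape with psd rank at most $k$ form a closed set.
- **(R2)** A factorization of size $k$ can be chosen with $\operatorname{tr}B_i\le k$ and $\operatorname{tr}A_j=\sum_iM_{ij}$.

**Definition 2.1** For a family $\mathcal F$ of nonnegative functions on a set $\Omega$, let $\rho(\mathcal F)$ be the supremum of the psd ranks of the finite matrices $(f_i(x_j))$ with $f_i\in\mathcal F$ and $x_j\in\Omega$. For a closed cone $C$, let $\rho(C)$ be this number for the family $P(C)$ on $C$. Finally, put

$$\sigma(C)=\rho(\mathbb R_+\times C).$$

Both $\rho(C)$ and $\sigma(C)$ are invariant under injective linear maps.

**Lemma 2.3** [9] *If $P(C)$ is SDR, then $\rho(C)<\infty$.*

*Proof* Represent $P(C)^*$ by linear equations and an LMI $M(X,y)\succeq0$. After passing to a face of the semidefinite cone, we may assume that the LMI is strictly feasible. By SDP duality, each $f\in P(C)$, regarded as a linear function of $X$, equals $B_f\cdot M(X,y)+\beta_f$ on the feasible set, with $B_f\succeq0$ and $\beta_f\ge0$. Taking $X=xx^T$ for $x\in C$ gives factorizations of one fixed size. □

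**Lemma 2.4** *The following statements hold for $\rho$, and hence also for $\sigma$.*

(i) *If closed cones $C_j$ converge to $C$, then $\rho(C)\le\liminf\rho(C_j)$.*

(ii) *If $g\in P(C)$, then $\rho(C\cap\{g=0\})\le\rho(C)$. In particular, $\rho(C\cap V)\le\rho(C)$ for every subspace $V$.*

*Proof* Fix $\eta>0$. In (i), if $f\in P(C)$, then $f+\eta|x|^2\in P(C_j)$ for large $j$, by compactness of the unit sphere. Also, every point of $C$ is a limit of points of $C_j$. In (ii), if $f\in P(C\cap\{g=0\})$, then $f+\eta|x|^2+Ng\in P(C)$ for large $N$, again by compactness. In both cases, apply (R1) to finitely many forms and points and let $\eta\to0$. □

Call a nonempty set $B'$ a *blow-up* of a closed convex set $B$ if it is a limit of images of $B$ under invertible affine maps. The use of such limits in convex geometry goes back to Benzécri [1]. Lemma 2.4 gives

$$\sigma(\widehat{B'})\le\sigma(\widehat B).\tag{2.1}$$

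The next lemma adapts Scheiderer's criterion to $\rho$. Its matrix square root step is due to Hanselka [16, Proposition 3.2]. For a space $U$ of functions, $UU$ is the span of the products of two elements of $U$, and $\Sigma U^2$ is the cone of sums of squares of elements of $U$.

**Lemma 2.5** *Let $\mathcal F$ be a family of polynomials of bounded degree that are nonnegative on a nonempty open semialgebraic set $\Omega$. If $\rho(\mathcal F)<\infty$, then there are a dense open semialgebraic set $\Omega_0\subseteq\Omega$ and a finite-dimensional space $U$ of semialgebraic functions on $\Omega_0$ such that $\mathcal F\subseteq\Sigma U^2$ on $\Omega_0$.*

*Proof* Let $k=\rho(\mathcal F)$, and choose dense sequences $(f_i)$ in $\mathcal F$ and $(x_j)$ in $\Omega$. Multiply the rows and columns of the infinite matrix $(f_i(x_j))$ by positive numbers so that its entries become summable. By (R2), its leading finite blocks have uniformly bounded factorizations of size $k$. Passing to a diagonal subsequence and undoing the scaling, we obtain $B_i,A_j\in\mathcal S^k_+$ with $f_i(x_j)=B_i\cdot A_j$ for all $i,j$.

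The pairs $(f_i,B_i)$ lie in a finite-dimensional space. Hence finitely many of the equations suffice to define

$$\{(x,A)\in\Omega\times\mathcal S^k_+\mid f_i(x)=B_i\cdot A\text{ for all }i\},$$

and this set is semialgebraic. Its projection is dense in $\Omega$, so it contains a dense open semialgebraic set $\Omega_0$. Choose a semialgebraic selection $A(x)$ on $\Omega_0$, and let $U$ be spanned by the entries of $A(x)^{1/2}$. Then

$$f_i=\|B_i^{1/2}A(x)^{1/2}\|_F^2\in\Sigma U^2 .$$

The cone $\Sigma U^2$ is closed in $UU$, because it is the image of a semidefinite cone under a linear map whose kernel meets that cone only at $0$. Hence it contains $\mathcal F$. □

**Corollary 2.1** $\sigma(\mathbb R^4_+)=\infty$.

*Proof* Otherwise Lemma 2.5 shows that $P(\mathbb R^5_+)$ consists exactly of the quadratic forms whose restriction to $\Omega_0$ lies in $\Sigma U^2$. The copositive cone of order five would then be SDR, contrary to [3, Corollary 3.18]. □

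### 2.3 A Normal Form for Certificates

We now combine localization at a generic point, as in [16], with fractional powers, as in [3]. The additional observation is that sufficiently many zeros on $z=0$ remove the need for all fractional powers except $z^{1/2}$.

**Lemma 2.6** *Let $\mathcal F$ be a family of polynomials of bounded degree in $(u,z,s)$ that are nonnegative on $\Omega=\{u\in\mathbb R^m,\ z>0,\ s>0\}$. Suppose that $\rho(\mathcal F)<\infty$ and that $\mathcal F$ is closed under the substitutions*

$$(u,z,s)\mapsto\big((u-a)/\delta,\ z/\delta^2,\ s\big),\qquad a\in\mathbb R^m,\ \delta>0.\tag{2.2}$$

*Then there are an open interval $I\subseteq(0,\infty)$ and a finite-dimensional space $E$ of functions on $I$ with the following property. Let*

$$f=g(u)+z\,b(u,s)+z^2\gamma(s)\in\mathcal F,\qquad \deg g\le4,\quad\deg_ub\le2,$$

*and suppose that the real zeros of $g$ affinely span $\mathbb R^m$. Then, for $s\in I$,*

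$$f=|p(u,s)+z\,q(s)|^2+z\,|r(u,s)|^2,\tag{2.3}$$

*where $p,q,r$ are vectors of polynomials in $u$, with coefficients in $E$, of degrees at most $2,0,1$, respectively.*

*Proof* *Step 1: expansions.* Take $U$ and $\Omega_0$ from Lemma 2.5, and shrink $\Omega_0$ so that the functions in a basis of $U$ are analytic. Each is a root of a square-free polynomial with coefficients in $\mathbb R[u,z,s]$. Let $\Delta\ne0$ be a polynomial that vanishes on $\Omega\setminus\Omega_0$ and is divisible by the leading coefficients and discriminants of these polynomials. Write $\Delta=z^e\Delta_0$ with $\Delta_0(u,0,s)\not\equiv0$. Choose $a$ and $s_0>0$ with $\Delta_0(a,0,s_0)\ne0$.

In a small complex polydisc about $(a,0,s_0)$, the roots can branch or have poles only along $z=0$. For a suitable integer $d$, they therefore become meromorphic after the substitution $z=y^d$, with poles only on $y=0$. So there is an interval $I\ni s_0$ such that, for small $|u|$, small $z>0$ and $s\in I$, every $\varphi\in U$ has a convergent expansion

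$$\varphi(a+u,z,s)=\sum_{\alpha,\ j\ge-j_0}c_{\alpha j}(s)\,u^\alpha z^{j/d}.$$

Replace $U$ by its restriction to this region.

*Step 2: initial forms.* Give $u$, $z$ and $s$ the weights $1$, $2$ and $0$. The initial form of $\varphi\neq0$ is the finite sum of its terms of lowest weight. Choose a basis $\varphi_1,\dots,\varphi_N$ of $U$ adapted to the filtration by lowest weight. Its initial forms $\psi_i$, of weights $\nu_i$, are linearly independent over $\mathbb R$. As $\delta\to0$,

$$\varphi_i^\delta(u,z,s):=\delta^{-\nu_i}\varphi_i(a+\delta u,\delta^2z,s)\longrightarrow\psi_i(u,z,s)$$

for all $u\in\mathbb R^m$, $z>0$ and $s\in I$. Let $E$ be spanned by the coefficients of the $\psi_i$.

Let $f\in\mathcal F$. Its transform under (2.2) lies in $\Sigma U^2$. Hence there is $G_\delta\succeq0$ with $f=(\varphi^\delta)^TG_\delta\varphi^\delta$ wherever $\varphi^\delta$ is defined. Evaluating at $N$ points at which the vectors $\psi$ are linearly independent shows that $G_\delta$ stays bounded as $\delta\to0$. Passing to a subsequence gives

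$$f=|h|^2,\qquad h=\sum_\tau z^\tau h_\tau(u,s).$$

The sum is finite, and each $h_\tau$ is a vector of polynomials in $u$ with coefficients in $E$.

*Step 3: removal of small powers.* Let $f$ have the stated form, and fix $s\in I$. In a sum of squares, neither the lowest powers of $z$ nor the terms of highest weight can cancel. Since $f$ has weight at most $4$, only exponents $0\le\tau\le1$ occur, and $\deg_uh_\tau\le2-2\tau$. In particular, $h_\tau$ is affine in $u$ for $\tau>0$.

At a zero $u_0$ of $g$ we have $|h(u_0,z,s)|^2=O(z)$, so $h_\tau(u_0,s)=0$ for $\tau<1/2$. These zeros affinely span $\mathbb R^m$, so $h_\tau=0$ for $0<\tau<1/2$. Comparing the coefficients of $1$, $z$ and $z^2$ now gives

$$g=|h_0|^2,\qquad b=2h_0^Th_1+|h_{1/2}|^2,\qquad\gamma=|h_1|^2.$$

Take $p=h_0$, $q=h_1$ and $r=h_{1/2}$. □

## 3 Flat Case

We first treat the model cones that arise from flat parts of the boundary. Let

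$$\Gamma=\{(x_0,t,w)\mid x_0w=t^2,\ x_0\ge0,\ w\ge0\}.$$

In suitable coordinates, $\Gamma$ is the boundary of $\mathcal L^3$.

**Lemma 3.1** $\sigma(\Gamma\times\mathbb R_+)=\sigma(\mathcal L^3\times\mathbb R_+)=\infty$.

*Proof* By Lemma 2.4(ii), it suffices to treat $\Gamma\times\mathbb R_+$. Suppose that $\rho(\Gamma\times\mathbb R^2_+)<\infty$, and let

$$\mathcal F=\{F(1,t,t^2,z,sz)\mid F\in P(\Gamma\times\mathbb R^2_+)\}.$$

With $u=t$, the substitutions (2.2) come from linear automorphisms of $\Gamma\times\mathbb R_+^2$. So Lemma 2.6 applies and provides $I$ and $E$.

For $\lambda\ge1$ and $0<\varepsilon<1$, put $l=s+\lambda$ and

$$\begin{aligned}b&=(l+\varepsilon)(t-1)^2+(l-\varepsilon)(t+1)^2-2(2-\varepsilon^4)\,l\,(t^2-1),\\ f&=(t^2-1)^2+zb+z^2(l^2+\varepsilon^2).\end{aligned}$$

Then $f$ is a quadratic form in $(1,t,t^2,z,sz)$. The inequality $\sqrt{1+x}+\sqrt{1-x}\ge2-x^2$ on $[0,1]$, together with $l\ge1$, gives

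$$\sqrt{l^2+\varepsilon^2}+\sqrt{l^2-\varepsilon^2}\ge(2-\varepsilon^4)\,l.$$

The first two terms of $b$ sum to at least $2\sqrt{l^2-\varepsilon^2}\,|t^2-1|$. Hence $b\ge-2\sqrt{l^2+\varepsilon^2}\,|t^2-1|$, and $f\ge0$ for $z,s>0$. Positive multiples of the points $(1,t,t^2,z,sz)$ are dense in $\Gamma\times\mathbb R^2_+$, so $f\in\mathcal F$.

Consider the representation (2.3) of $f$. The vector $p$ vanishes at $t=\pm1$, so $p=(t^2-1)e(s)$ with $|e(s)|=1$. Put $\beta=-e^Tq\in EE$. Then

$$\beta^2\le|q|^2=l^2+\varepsilon^2,\qquad b+2\beta(t^2-1)=|r|^2\ge0 .$$

The expression $b+2\beta(t^2-1)$ is a binary quadratic form in $(t-1,t+1)$, so its determinant is nonnegative. These two conditions yield

$$(2-\varepsilon^4)\,l-\sqrt{l^2-\varepsilon^2}\ \le\ \beta\ \le\ \sqrt{l^2+\varepsilon^2}\qquad\text{on }I.$$

Both bounds equal $l+\varepsilon^2/(2l)+O(\varepsilon^4)$. Therefore $2(\beta-l)/\varepsilon^2\to1/(s+\lambda)$ pointwise as $\varepsilon\to0$.

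The finite-dimensional space $EE+\operatorname{span}\{1,s\}$ is closed under pointwise limits. It thus contains $1/(s+\lambda)$ for every $\lambda\ge1$. This is impossible, since these functions are linearly independent. □

Now let $B\subseteq\mathbb R^3$ be a semialgebraic convex body. Stratification gives a closed semialgebraic set $\Sigma\subseteq\partial B$ of dimension at most one with two properties:

- $\partial B\setminus\Sigma$ is an analytic surface on which the rank of the second fundamental form is locally constant;
- apart from finitely many points, $\Sigma$ is an analytic curve.

**Theorem 3.1** *If $B\subseteq\mathbb R^3$ is a semialgebraic convex body with $\sigma(\widehat B)<\infty$, then the second fundamental form has rank two everywhere on $\partial B\setminus\Sigma$.*

*Proof* *Step 1: $B$ has no two-dimensional face.* Suppose that $B\subseteq\{w\ge0\}$ and that $F=B\cap\{w=0\}$ has dimension two. Stretching the coordinate $w$ gives the blow-up $F\times\mathbb R_+$.

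The planar semialgebraic body $F$ is either a polygon or has an analytic boundary point of positive curvature. Rescaling at a vertex, or at such a point, gives a quadrant or the region above a parabola. By (2.1), either $\sigma(\mathbb R^4_+)$ or $\sigma(\mathcal L^3\times\mathbb R_+)$ is finite. This contradicts Corollary 2.1 or Lemma 3.1. In particular, the rank is never zero on $\partial B\setminus\Sigma$.

*Step 2: the rank is never one.* Suppose that it is one on an open piece. There the Gauss map takes infinitely many values, each along an arc. Such an arc lies in an exposed face of $B$, which is a segment by Step 1. Distinct values give segments on distinct lines. Since $\Sigma$ meets all but finitely many lines in a finite set, one of these segments meets $\Sigma$ in a finite set.

Choose affine coordinates $(s,t,w)$ such that $B\subseteq\{w\ge0\}$ and this segment is $B\cap\{w=0\}=[0,1]\times\{0\}\times\{0\}$. For some $s_0>0$, the points $(s,0,0)$ with $0<s<s_0$ avoid $\Sigma$. Near them, $B$ is the epigraph of an analytic function

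$$h(s,t)=\kappa(s)t^2+O(t^3).$$

The Hessian has rank at most one on $t=0$, and its rank is locally constant and nonzero. So $\kappa>0$ and

$$0=\det\nabla^2h=(2\kappa\kappa''-4\kappa'^2)\,t^2+O(t^3).$$

This gives $(1/\kappa)''=0$. Thus $1/\kappa=\alpha+\beta s$, where either $\alpha>0$, or $\alpha=0$ and $\beta>0$.

Let $B_1$ be a subsequential limit of the images of $B$ under $(s,t,w)\mapsto(s,t/\varepsilon,w/\varepsilon^2)$ as $\varepsilon\to0$. It lies in $\{s\ge0\}$, and over $0<s<s_0$ it equals $\{(\alpha+\beta s)w\ge t^2\}$. Rescale $B_1$ by $(s/\varepsilon,t,w)$ if $\alpha>0$, and by $(s/\varepsilon,t,\varepsilon w)$ if $\alpha=0$. Any limit is a closed convex subset of $\{s\ge0\}$ and is the closure of its part over $s>0$. It therefore equals

$$\{s\ge0,\ \alpha w\ge t^2\}\qquad\text{or}\qquad\{s\ge0,\ w\ge0,\ \beta sw\ge t^2\}.$$

The homogenization of either set is linearly isomorphic to $\mathcal L^3\times\mathbb R_+$. This contradicts (2.1) and Lemma 3.1. □

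## 4 Curved Case

At an analytic boundary point of positive curvature, the natural blow-up of $B$ is a paraboloid, whose homogenization is a second-order cone. The limit set thus gives no obstruction. We obtain one by taking limits of quadratic functions on $B$, which retain the third-order term of the boundary.

### 4.1 The Cubic Term of the Boundary

Identify $u\in\mathbb R^2$ with a complex number, and define

$$\begin{aligned}f_0(u,z)&=|u^2-\bar u|^2-2z\left(\tfrac34|u|^2-1\right)+z^2\\&=|u|^4-2\operatorname{Re}u^3+|u|^2-\tfrac32z|u|^2+2z+z^2 .\end{aligned}$$

Let $\mathcal F_0$ be the family of all $f_0((u-a)/\delta,z/\delta^2)$ with $a\in\mathbb R^2$ and $\delta>0$.

**Lemma 4.1** *The polynomial $f_0$ is nonnegative on $\mathbb R^2\times\mathbb R_+$, and $\rho(\mathcal F_0)=\infty$.*

*Proof* We have

$$|u^2-\bar u|\ge|u|^2-|u|=\tfrac34|u|^2-1+\tfrac14(|u|-2)^2 .$$

Hence $f_0\ge(|u^2-\bar u|-z)^2\ge0$ for $z\ge0$. Moreover, $f_0$ vanishes at the seven points

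$$(0,0),\qquad(\zeta,0),\qquad(2\zeta,2),\qquad\text{where }\zeta^3=1.$$

Suppose that $\rho(\mathcal F_0)<\infty$. The zeros on $z=0$ affinely span the plane. So Lemma 2.6, with $s$ as a dummy variable, gives

$$f_0=|p(u)+zq|^2+z|r(u)|^2 .$$

The affine map $r$ vanishes at the three noncollinear points $2\zeta$, so $r=0$. Also $p(0)=0$. Therefore $f_0(0,z)=|q|^2z^2$, whereas in fact $f_0(0,z)=2z+z^2$. □

**Theorem 4.1** *Let $B\subseteq\mathbb R^3$ be a convex body with $\sigma(\widehat B)<\infty$. Suppose that, near a boundary point, $B$ is the epigraph of an analytic function $h$ with positive definite Hessian. Then the cubic Taylor form of $h$ at that point is divisible by its quadratic Taylor form.*

*Proof* Translate the point to the origin, subtract the tangent plane, and make a linear change of $u$. Every binary cubic is a multiple of $|u|^2$ plus a harmonic cubic. After a rotation we therefore have

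$$h(u)=|u|^2+|u|^2\ell(u)-c\operatorname{Re}u^3+O(|u|^4),$$

with $\ell$ linear and $c\ge0$. Suppose that $c>0$. We show that $\rho(\mathcal F_0)\le\sigma(\widehat B)$, which contradicts Lemma 4.1.

By convexity, $w>0$ on $B\setminus\{0\}$. Compactness and the expansion of $h$ then give $|u|^2\le C_1w$ on $B$. Consider the quadratic polynomial $G(u,w)=w-|u|^2-w\ell(u)$. Near the origin,

$$G(u,w)=(w-h(u))(1-\ell(u))-c\operatorname{Re}u^3+O(|u|^4).\tag{4.1}$$

Using (4.1) near the origin and compactness elsewhere, we get $G\ge-C_2w^{3/2}$ on $B$.

Every $f\in\mathcal F_0$ can be written as

$$f(u,z)=F(u,|u|^2,z)-\theta c\operatorname{Re}u^3,\qquad\theta=2/(c\delta^3)>0,$$

where $F(u,w,z)$ is a quadratic polynomial. The terms of $F$ in $w^2$, $wz$ and $z^2$ form the positive definite expression $\delta^{-4}(w^2-\frac32wz+z^2)$. For fixed $\eta>0$, define the quadratic polynomial

$$F_\varepsilon(u,w,z)=F(u/\varepsilon,w/\varepsilon^2,z)+\theta\varepsilon^{-3}G(u,w)+\eta .$$

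We claim that $F_\varepsilon\ge0$ on $B\times\mathbb R_+$ for small $\varepsilon>0$. Put $U=u/\varepsilon$ and $W=w/\varepsilon^2$. On $B$ we have $|U|^2\le C_1W$ and $\varepsilon^{-3}G\ge-C_2W^{3/2}$. Therefore

$$F_\varepsilon\ge C_3(W^2+z^2)-C_4(1+W+z)^{3/2},$$

with positive constants independent of $\varepsilon$. This proves the claim outside a fixed bounded set of triples $(U,W,z)$.

Inside that set, $(u,w)\to0$ uniformly as $\varepsilon\to0$. Put $v=W-h(\varepsilon U)/\varepsilon^2\ge0$, so that $W=|U|^2+v+O(\varepsilon)$. By (4.1),

$$F_\varepsilon=f(U,z)+\eta+v\left(\frac{\theta}{\varepsilon}+O(1)\right)+O(\varepsilon),\tag{4.2}$$

with uniform error terms. This is positive for small $\varepsilon$, which proves the claim.

The homogenization of $F_\varepsilon$ thus lies in $P(\widehat B\times\mathbb R_+)$. By (4.2) with $v=0$, its value at $(1,\varepsilon U,h(\varepsilon U),z)$ tends to $f(U,z)+\eta$, for any fixed $U$ and $z\ge0$. These points do not depend on $f$. Apply (R1) to finitely many functions $f$ and points $(U,z)$, letting first $\varepsilon\to0$ and then $\eta\to0$. This gives $\rho(\mathcal F_0)\le\sigma(\widehat B)$. □

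### 4.2 Quadric Pieces of the Boundary

An *oval quadric* is a projective image of the unit sphere in real projective 3-space. It is smooth and its second fundamental form is definite everywhere. Two oval quadrics that share an open piece coincide.

Theorem 4.1 says that the Fubini–Pick form of the boundary vanishes. The next lemma is the classical theorem of Maschke, Pick and Berwald (see [14]). We prove the version we need.

**Lemma 4.2** *Let $h$ be analytic on a disc, with positive definite Hessian. Suppose that at every point its cubic Taylor form is divisible by its quadratic Taylor form. Then the graph of $h$ lies in an oval quadric.*

*Proof* Denote partial derivatives by subscripts. By hypothesis, $h_{ijk}=a^ih_{jk}+a^jh_{ik}+a^kh_{ij}$ for some functions $a^1,a^2$. Contracting with the inverse Hessian gives $\partial_i\log\det\nabla^2h=4a^i$. Hence $\phi=(\det\nabla^2h)^{-1/4}$ satisfies

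$$\phi h_{ijk}+\phi_ih_{jk}+\phi_jh_{ik}+\phi_kh_{ij}=0.\tag{4.3}$$

Differentiate with respect to $u_l$, and subtract the same identity with $k$ and $l$ exchanged:

$$\phi_{il}h_{jk}+\phi_{jl}h_{ik}=\phi_{ik}h_{jl}+\phi_{jk}h_{il}.$$

At a given point, choose linear coordinates in which $\nabla^2h$ is the identity. The last identity gives $\phi_{12}=0$ and $\phi_{11}=\phi_{22}$. So $\nabla^2\phi=\mu\nabla^2h$ for a function $\mu$. Symmetry of third derivatives gives $\mu_kh_{ij}=\mu_jh_{ik}$, so $\mu$ is constant. Thus $\phi=\mu h+\lambda$ with $\lambda$ affine.

By (4.3), all third derivatives of $\Psi=\frac12\mu h^2+\lambda h$ vanish. The graph therefore lies in the quadric $\frac12\mu w^2+\lambda(u)w=\Psi(u)$. The derivative of this equation with respect to $w$ equals $\phi>0$ on the graph. In affine coordinates with $h=|u|^2+O(|u|^3)$, the equation consequently has the form $w(1+\ell(u)+\kappa w)=|u|^2$. This is projectively equivalent to the sphere. □

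**Lemma 4.3** *If the graphs of analytic functions $h_1,h_2$ lie in distinct oval quadrics, then $h_1-h_2$ and its first and second derivatives cannot all vanish along an arc.*

*Proof* Otherwise, the equation of the second quadric, restricted to the first, vanishes to order at least three along an arc. Choose projective coordinates in which the first quadric is $w=|u|^2$. The restriction is a nonzero polynomial

$$R(u)=\kappa|u|^4+|u|^2\ell(u)+(\text{terms of degree at most two}).$$

A square-free polynomial in two variables has only finitely many singular zeros. Hence $R$ is divisible by the cube of a nonconstant real polynomial, which must have degree one. But the leading form of $R$ is not divisible by the cube of a real linear form. □

**Theorem 4.2** *Every semialgebraic convex body $B\subseteq\mathbb R^3$ with $\sigma(\widehat B)<\infty$ is an ellipsoid.*

*Proof* By Theorems 3.1 and 4.1 and Lemma 4.2, every point of $\partial B\setminus\Sigma$ has a neighborhood in $\partial B$ that lies in a unique oval quadric. We show that this quadric does not change across $\Sigma$.

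Take a point at which $\Sigma$ is an analytic curve. Near it, write $B$ as the epigraph of a Lipschitz convex function $h$. Then $\Sigma$ projects to an analytic arc with two sides $\Omega_1,\Omega_2$, and the graph over $\Omega_i$ lies in an oval quadric $Q_i$. Since $h$ is Lipschitz, the tangent plane of $Q_i$ at the point is not vertical. So $Q_i$ is locally the graph of an analytic function $h_i$ with positive definite Hessian, and $h=h_i$ on $\Omega_i$.

Suppose that $Q_1\ne Q_2$. By Lemma 4.3, we may move the point along the arc so that one of the following holds:

(a) the gradients of $h_1$ and $h_2$ differ at the point;

(b) the gradients agree along the arc, and the Hessians differ at the point.

Choose affine coordinates centered at the point such that $h_1=|u|^2+O(|u|^3)$, the arc is tangent to $\{u_1=0\}$, and $\Omega_1$ is on the side $u_1>0$.

In case (a), $h_2=-cu_1+O(|u|^2)$ with $c\neq0$. Convexity gives $h\ge0$, so $c>0$. In case (b), $h_2=|u|^2+cu_1^2+O(|u|^3)$ with $c\ne0$. Exchanging the two sides if necessary, we may again assume $c>0$. In both cases, locally uniformly off the line $u_1=0$,

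$$\frac{h(\varepsilon u)}{\varepsilon^2}\longrightarrow\begin{cases}|u|^2,&u_1>0,\\ +\infty\ \text{ in (a)},\quad|u|^2+cu_1^2\ \text{ in (b)},&u_1<0.\end{cases}$$

Let $B_1$ be a subsequential limit of the images of $B$ under $(u,w)\mapsto(u/\varepsilon,w/\varepsilon^2)$. It is closed and convex with interior points, so it is the closure of its part off $\{u_1=0\}$. Hence $B_1\subseteq\{w\ge|u|^2\}$, and $B_1$ meets the paraboloid $w=|u|^2$ exactly in the half $u_1\ge0$.

The form $x_0w-|u|^2$ thus belongs to $P(\widehat B_1)$, and its zero set in $\widehat B_1$ is

$$Z=\{x_0w=u_1^2+u_2^2,\ \ x_0\ge0,\ w\ge0,\ u_1\ge0\}.$$

Stretching $u_1$ replaces the equation by $x_0w=\varepsilon^2u_1^2+u_2^2$. These cones converge to $\Gamma\times\mathbb R_+$. By Lemma 2.4,

$$\sigma(\Gamma\times\mathbb R_+)\le\sigma(Z)\le\sigma(\widehat B_1)\le\sigma(\widehat B)<\infty,$$

which contradicts Lemma 3.1. So $Q_1=Q_2$.

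The quadric is therefore locally constant on $\partial B$ minus a finite set. That set is connected, so $\partial B$ lies in a single oval quadric. Both are topological 2-spheres, so they are equal. A bounded oval quadric is the boundary of an ellipsoid. □

### 4.3 The Classification

**Theorem 4.3** *Let $K\subseteq\mathbb R^n$ be a proper cone with $n\ge4$. The following are equivalent.*

(i) *Problem (QP-K) has an exact SDP reformulation.*

(ii) *$D_K$, or equivalently $D_K^*$, is SDR.*

(iii) *$K$ is semialgebraic and $\sigma(K)<\infty$.*

(iv) *$K$ is a second-order cone.*

*Proof* (i)⇔(ii). If $S$ gives an exact reformulation, then $D_K$ is the dual cone of the SDR set

$$\left\{\begin{bmatrix}1&x^T\\x&X\end{bmatrix}\ \middle|\ (x,X)\in S\right\}.$$

Conversely, the matrices in $D_K^*$ with upper left entry $1$ give an exact reformulation.

(ii)⇒(iii). The set $K=\{x\mid f(x)\ge0\text{ for all }f\in D_K\}$ is semialgebraic by quantifier elimination. Lemma 2.3 gives $\sigma(K)<\infty$.

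(iii)⇒(iv). After a linear change of coordinates, $K=\widehat B$ for a semialgebraic convex body $B\subseteq\mathbb R^{n-1}$ with $0\in\operatorname{int}B$. For every three-dimensional subspace $V$, Lemma 2.4(ii) gives $\sigma(\widehat{B\cap V})<\infty$. By Theorem 4.2, $B\cap V$ is an ellipsoid. Since $n-1\ge3$, every two-dimensional subspace lies in such a $V$. Lemma 2.2 now applies.

(iv)⇒(ii). This is Lemma 2.1. □

## 5 Consequences and Examples

The classification also restricts feasible sets that are not cones, because it applies to their faces.

**Corollary 5.1** (i) *Let $C$ be a pointed closed convex cone such that $P(C)$ is SDR. Then every face $G\ne C$ of dimension at least four is a second-order cone in its span.*

(ii) *Let $F$ be a nonempty closed convex set containing no line, such that $D_F$ is SDR. Then the recession cone of $F$ is a second-order cone in its span or has dimension at most three. Every bounded proper face of $F$ of dimension at least three is an ellipsoid.*

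*Proof* (i) The set $C\cup(-C)=\{x\mid f(x)\ge0\text{ for all }f\in P(C)\}$ is semialgebraic. Since $C$ is pointed, $C$ and $G=C\cap\operatorname{span}G$ are semialgebraic too.

Choose $e\in C\setminus G$, and consider the section of $C$ consisting of its points $y+we$ with $y\in\operatorname{span}G$. Because $G$ is a face, all these points have $w\ge0$. Stretching $w$ gives the limit $G\times\mathbb R_+$. Lemmas 2.3 and 2.4 yield $\sigma(G)\le\rho(C)<\infty$, and Theorem 4.3 applies.

(ii) Apply (i) to $\widehat F$. The recession cone of $F$ and the cones over its bounded proper faces are proper faces of $\widehat F$. □

Sturm and Zhang [17, Theorem 3] proved that $D_F$ is SDR when $F$ is the intersection of an ellipsoid and a half-space. This property characterizes ellipsoids.

**Corollary 5.2** *Let $B\subseteq\mathbb R^n$ be a convex body with $n\ge4$. Then $D_{B\cap H}$ is SDR for every closed half-space $H$ meeting $\operatorname{int}B$ if and only if $B$ is an ellipsoid.*

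*Proof* Only necessity remains. Place the origin in $\operatorname{int}B$. Each section of $B$ by a hyperplane through the origin is a proper face, of dimension $n-1\ge3$, of some $B\cap H$. It is an ellipsoid by Corollary 5.1. Now apply Lemma 2.2. □

**Corollary 5.3** *Let $K_1,K_2$ be proper cones of positive dimensions with $\dim K_1+\dim K_2\ge5$. Then $P(K_1\times K_2)$ is SDR if and only if one factor is a ray and the other is a second-order cone.*

*Proof* If one factor is a ray, this is Theorem 4.3. Otherwise we may assume $\dim K_1\ge3$ and $\dim K_2\ge2$. The product then has a section isomorphic to $K'\times\mathbb R^2_+$, where $K'$ is a three-dimensional proper cone. If $P(K_1\times K_2)$ were SDR, the cone $K'\times\mathbb R_+$ would be semialgebraic with finite $\sigma$, and hence a second-order cone. But it has a three-dimensional face. □

**Example 5.1** Let $\|\cdot\|$ be a norm on $\mathbb R^m$ with $m\ge3$, and let $K=\{(x_0,x)\mid\|x\|\le x_0\}$. Then (QP-K) has an exact SDP reformulation exactly when the norm comes from an inner product. This excludes the $p$-order cones for all $p\ne2$. It also excludes the norms $(|x|^4+\varepsilon x_1^4)^{1/4}$ for all $\varepsilon>0$, although for small $\varepsilon$ their unit spheres are analytic, positively curved and arbitrarily close to round.

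**Example 5.2** Let $C$ be a symmetric cone of rank four that is not isomorphic to $\mathbb R^4_+$. If $C$ is reducible, Corollary 5.3 shows that $P(C)$ is not SDR. If $C$ is irreducible, it has a face of rank three and dimension at least six, and Corollary 5.1 gives the same conclusion. This covers the rank-four case left open in [12, 13].

**Example 5.3** A proper polyhedral cone $K\subseteq\mathbb R^3$ is a finite union of simplicial cones. Hence $D_K$ is a finite intersection of copies of $P(\mathbb R^4_+)$. By Diananda's theorem [6], $P(\mathbb R^4_+)$ is the sum of $\mathcal S^4_+$ and the cone of entrywise nonnegative symmetric matrices. So $D_K$ is SDR, and Theorem 4.3 fails for $n=3$. Triangulating polytopes in $\mathbb R^3$ shows in the same way that Corollary 5.2 fails for $n=3$.

## 6 Conclusion

Among proper cones of dimension at least four, the second-order cone is characterized by the existence of an exact, objective-independent SDP reformulation of nonhomogeneous quadratic optimization. For every other such cone, an SDP method must approximate, restrict the class of objectives, or let its constraints depend on the objective.

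Two questions are not settled here. The first is which three-dimensional cones have an exact reformulation; polyhedral and second-order cones do. The second is which bounded convex sets $B$ have an SDR cone $D_B$. Corollary 5.1 restricts their faces, but the obstruction of Sect. 4.1 uses an additional nonnegative variable and does not decide the case of a smooth body without a cut.
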